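\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\mset}[1]{\left\{\!\!\left\{#1\right\}\!\!\right\}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\title{Why Is One Step of the Weisfeiler-Lehman Test Hard\\ for Message-Passing GNNs? A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A step of the Weisfeiler-Lehman (WL) test consults only the neighbors of each node, yet a message-passing graph neural network (MPGNN) may need many layers to perform it. Cui, Guo, Wei, and Su proved that an input-independent, error-free simulator with messages of $wp$ bits and $2^{o(m)}$ colors needs depth $\Omega(D+\frac{m}{wp})$ on unattributed graphs with $\Theta(n)$ nodes, $\Theta(m)$ edges, and diameter $D$. We give a short, self-contained proof over the whole range of parameters. The WL colors of our hard instances are analyzed with a reflection and a walk of length two, and a single pigeonhole argument produces both terms of the bound. With a second family of instances, the same argument improves $m$ to $m\log(4n^2/m)$. This matches the known upper bound in the rooted, port-aware model when $m\le n^{2-\varepsilon}$ and there are polynomially many colors.
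\end{abstract}

\section{Introduction}
The Weisfeiler-Lehman (WL) test~\cite{wl} is the usual yardstick for the expressive power of message-passing graph neural networks (MPGNNs)~\cite{gilmer}. Such networks distinguish no more than the test does, and suitable ones distinguish just as much~\cite{xu,morris}. Later work asked what this power costs. Loukas~\cite{loukas1,loukas2} derived limits on depth and width from distributed computing and communication complexity. Aamand et al.~\cite{aamand} simulated the WL test with logarithmic-size messages and a small error probability, and proved lower bounds on the message size.

Cui, Guo, Wei, and Su~\cite{cui} showed that the cost is far higher when no error is allowed. By their main theorem~\cite[Theorem~3.1]{cui}, a network whose parameters are chosen in advance needs depth $\Omega(D+\frac{m}{wp})$ for a single step. Their proof, the only one we know of, is a reduction from the Equality problem. It builds a graph in four stages and follows the colors of its node classes through three WL iterations. It then invokes the communication complexity of Equality for the term $\frac{m}{wp}$ and gives a separate argument for the term $D$.

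We prove this theorem in about a page (Theorem~\ref{thm:main}, Appendix~\ref{app:main}), using no external results. The main observation is that \emph{almost none of the WL colors need to be known}. A hard instance has two halves, each with a distinguished node. If the halves agree, a reflection shows that these two nodes get the same color. If they differ, it is enough to find one feature that only one of the two nodes sees, and the degrees along a walk of length two provide it. The colors of the auxiliary nodes may therefore depend on the input in any way, and we can discard the parts of the construction that keep them under control. A second observation merges the two lower-bound arguments: the early messages on the middle edge are the same for all inputs, so they can be left out when we count transcripts. Table~\ref{tab:compare} compares the proofs. The same method also gives a stronger bound on sparse graphs (Theorem~\ref{thm:sparse}).

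We keep three ideas from~\cite{cui}: placing two gadgets at the ends of a path, naming nodes by their degrees with the help of shared padding nodes, and running the simulator three times. Our pigeonhole step is the classical fooling-set argument for Equality~\cite{yao,kn}, applied directly to the network. G\"o\"os and Suomela~\cite{gs} used this form of it, splicing two symmetric graphs along a central path, to bound the size of locally checkable proofs. A related single-edge bottleneck appears in the identical-subgraphs lower bound of Censor-Hillel, Khoury, and Paz~\cite{ckp}.

\begin{table}[ht]
\centering\small
\caption{The two proofs of the $\Omega(D+\frac{m}{wp})$ lower bound.}
\label{tab:compare}
\medskip
\begin{tabular}{lll}
\toprule
\textbf{Component} & \textbf{Cui et al.~\cite[Appendix A]{cui}} & \textbf{This paper}\\
\midrule
Encoded object & bit matrix, two nodes per column & an arbitrary graph\\
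Node classes per gadget & seven & three\\
Equal inputs give equal colors & case analysis over three iterations & a reflection\\
Equal colors give equal inputs & the same case analysis & a walk of length two\\
The term $\frac{m}{wp}$ & cited bound for Equality & one count\\
The term $D$ & separate locality argument & the same count\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and Problem Setup}
The model and the simulation problem are those of~\cite{cui}.

\subsection{Notation}
Graphs are finite, simple, and undirected. The neighborhood of a node $u$ is $N(u)$. We put $[n]=\set{1,\dots,n}$, write $\mset{\cdot}$ for a multiset, and take logarithms to base two. For colorings, $\chi\equiv\chi'$ means that $\chi$ and $\chi'$ have the same color classes.

\subsection{Message-Passing Graph Neural Networks}
An MPGNN of \textbf{depth} $d$ encodes the input color of each node $u$ as a state $s_u^{(0)}$, applies $d$ layers
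\[
s_u^{(\ell+1)}=\mathrm{UPD}^{(\ell)}\Bigl(s_u^{(\ell)},\mset{\mathrm{MSG}^{(\ell)}\bigl(s_v^{(\ell)}\bigr):v\in N(u)}\Bigr),
\]
and decodes $s_u^{(d)}$ into the output color of $u$. The states and all these functions are arbitrary, except that a message has at most $w$ coordinates (the \textbf{width}) of $p$ bits each (the \textbf{precision}). Even if lengths vary, there are fewer than $2^{wp+1}\le4^{wp}$ possible messages.

In the stronger \emph{rooted, port-aware} model, one node is marked as the root, and every node has its incident edges numbered in an arbitrary order. A node may send different messages on different edges, and it knows on which edge each message arrives.

\subsection{Weisfeiler-Lehman Test}
On a graph $G$, the test starts from the constant coloring $\chi^{(0)}$. The coloring $\chi^{(\ell+1)}$ groups the nodes $u$ by their \emph{WL-type} under $\chi^{(\ell)}$, which is the pair $\bigl(\chi^{(\ell)}(u),\mset{\chi^{(\ell)}(v):v\in N(u)}\bigr)$. Three facts are immediate from this definition.
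\begin{enumerate}[label=(W\arabic*),leftmargin=*]
\item Automorphisms of $G$ preserve every $\chi^{(\ell)}$.
\item If $\chi^{(\ell+1)}(u)=\chi^{(\ell+1)}(v)$, then some bijection $N(u)\to N(v)$ preserves $\chi^{(\ell)}$.
\item For $\ell\ge1$, nodes with the same color under $\chi^{(\ell)}$ have the same degree.
\end{enumerate}

\subsection{Problem Setup: Simulating One Step of the WL Test}
\label{sec:setup}
A coloring $\chi:V(G)\to[C]$ is \emph{valid} if $\chi\equiv\chi^{(\ell)}$ for some $\ell\ge0$. A \textbf{deterministic oblivious simulator} for a graph family $\G$ over $[C]$ is a single MPGNN that, on every $G\in\G$ and every valid $\chi$, outputs a coloring $\chi':V(G)\to[C]$ that groups the nodes by their WL-type under $\chi$. Thus $\chi\equiv\chi^{(\ell)}$ implies $\chi'\equiv\chi^{(\ell+1)}$. The network may depend on $\G$ and $C$.

A \textbf{zero-error randomized oblivious simulator} selects its parameters using a seed drawn from a finite set, independently of the input, and succeeds with probability one on each valid input. Any seed of positive probability then gives a deterministic simulator with the same $d$, $w$, and $p$. Our proofs therefore consider only deterministic simulators.

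\section{Oblivious Simulation Results}

\subsection{The Deterministic and Zero-Error Lower Bound}
A simulator must give two distant nodes the same color when their surroundings look alike to the WL test, and different colors otherwise. If there are many more possible surroundings than colors, this requires communication.

\begin{theorem}[cf.\ Theorem~3.1 of~\cite{cui}]
\label{thm:main}
Let $8\le D\le n\le m\le n^2$ be integers. There is a family $\G_{n,m,D}$ of connected graphs with $\Theta(n)$ nodes, $\Theta(m)$ edges, and diameter exactly $D$ such that, for every $C\le2^m$, every deterministic or zero-error randomized oblivious simulator for $\G_{n,m,D}$ over $[C]$ has
\[
d\ \ge\ \frac1{12}\left(D+\frac{m}{wp}\right).
\]
The bound also holds in the rooted, port-aware model.
\end{theorem}

The implied constants are absolute. The statement in~\cite{cui} assumes that $n$ is large and $\log C=o(m)$, so it is contained in this one.

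Appendix~\ref{app:main} gives the proof. We take any graph $A$ on $\Theta(\sqrt m)$ nodes, pad it so that degrees reveal node names, and add a hub adjacent to everything. After three WL iterations, the color of the hub determines $A$. We then join two copies of this gadget by a path, and record the color that the simulator gives the hubs together with the messages on the middle edge. Different graphs $A$ must have different records, since otherwise the two executions could be spliced into an incorrect one.

\subsection{A Sharper Bound for Sparse Graphs}
In the rooted, port-aware model, Cui et al.~\cite[Theorem~3.2]{cui} construct a deterministic oblivious simulator of depth $O(D+\frac{m\log C}{wp})$ for connected graphs with at most $m$ edges and diameter at most $D$, provided that $C$ is at least the number of nodes. This leaves a logarithmic gap. Encoding a set system in place of the graph $A$ narrows it.

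\begin{theorem}
\label{thm:sparse}
For sufficiently large $n$, Theorem~\ref{thm:main} holds, for a different family, with the conclusion
\[
d\ \ge\ \frac1{12}\left(D+\frac{m\log(4n^2/m)}{wp}\right).
\]
\end{theorem}

Appendix~\ref{app:sparse} gives the proof, which is not needed for Theorem~\ref{thm:main}. Suppose that $m\le n^{2-\varepsilon}$ for a fixed $\varepsilon>0$, and that $C$ is polynomial in $n$ and at least the number of nodes. Then Theorem~\ref{thm:sparse} meets the upper bound above, and the optimal worst-case depth in the rooted, port-aware model is $\Theta(D+\frac{m\log n}{wp})$.

\section{Discussion and Limitations}
The proof shows that the lower bound is governed by one quantity: the number of gadgets that the WL test tells apart at their hubs within three iterations. Cui et al.\ reuse their hard family to bound the number of random bits and the number of adaptation rounds~\cite[Theorems~3.6 and~4.2]{cui}. Those arguments need only the graph parameters, the connecting path, and the equivalence~\eqref{eq:hubs} below, so our family can replace theirs there as well.

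We do not revisit the upper bounds of~\cite{cui} or its bounded-error lower bound for small color sets, which uses a different reduction. Our bounds concern the worst case. We do not determine whether Theorem~\ref{thm:sparse} is tight for MPGNNs without a root and ports.

\newpage
\appendix
\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{Construction.}
Let $k=\lceil2\sqrt m\,\rceil+1$, and let $\F$ be the set of all graphs on $[k]$, so that $|\F|=2^{\binom k2}\ge2^{2m}$. For $A\in\F$, form a gadget $H_A$ as follows.
\begin{itemize}[leftmargin=*]
\item Start with $A$, and call its nodes \emph{core nodes}.
\item Add $2k+n$ \emph{padding nodes}, and join core node $i$ to the first $k+i-\deg_A(i)$ of them.
\item Add a \emph{hub} adjacent to all core and padding nodes.
\end{itemize}
The graph $G_{A,B}$ consists of disjoint copies of $H_A$ and $H_B$ and a path of length $D-2$ joining their hubs $x$ and $y$. Put $\G_{n,m,D}=\set{G_{A,B}:A,B\in\F}$.

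In $G_{A,B}$, core node $i$ has degree $k+1+i$. Padding nodes and interior path nodes have degree at most $k+1$, and the hubs have degree greater than $3k$. So for $i\in[k]$, \emph{the two copies of $i$ are the only nodes of degree $k+1+i$}.

\paragraph{Analysis of Graph Parameters.}
Each gadget has $3k+n+1=\Theta(n)$ nodes and, by the degrees of the core nodes, $\Theta(k^2+n)=\Theta(m)$ edges. The path adds fewer than $n$ of each. Every node lies on the path or is adjacent to one of its ends, so all distances are at most $D$. Core nodes in different gadgets are at distance exactly $D$.

\paragraph{Analysis of WL Colors.}
We claim that in $G_{A,B}$,
\begin{equation}
\label{eq:hubs}
\chi^{(3)}(x)=\chi^{(3)}(y)\iff A=B.
\end{equation}
If $A=B$, a reflection exchanges $x$ and $y$, and (W1) applies. Conversely, suppose the colors agree, and let $ij$ be an edge of $A$. By two uses of (W2), together with (W3), the walk $x,i,j$ is matched by a walk $y,u,v$ with the same degrees. These degrees force $u$ and $v$ to be copies of $i$ and $j$. They are within distance two of $y$, so they lie in $H_B$, and $ij$ is an edge of $B$. Exchanging the two sides gives $A=B$.

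\paragraph{Lower Bound.}
Run a simulator three times in succession, starting with color $1$ at every node. Each output is a valid input for the next run, so this execution of $3d$ layers ends with a coloring equivalent to $\chi^{(3)}$. By~\eqref{eq:hubs}, the hubs receive the same output if and only if $A=B$.

Let $h=\lfloor(D-3)/2\rfloor$, which is at least $D/4$ because $D\ge8$. Fix a middle edge $e$ of the path. Its endpoints are at distance at least $h$ from both hubs. The \emph{record} of $A$ consists of the common output of the hubs in the execution on $G_{A,A}$ and the sequence of messages sent across $e$, in both directions, during that execution.

\emph{Distinct members of $\F$ have distinct records.} Suppose $A$ and $B$ have the same record. In the execution on $G_{A,B}$, every node on the $x$-side of $e$ then behaves as it does in $G_{A,A}$, and every node on the $y$-side behaves as it does in $G_{B,B}$. Indeed, the states agree initially. If they agree before a layer, then the two messages on $e$ are the ones in the common record, so every node receives the same messages as in its own reference execution, and the states agree afterward. Both hubs therefore output the recorded color, and hence $A=B$.

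\emph{There are few records.} By induction on $\ell$, a path node at distance more than $\ell$ from both hubs has, after $\ell$ layers, a state that does not depend on $A$. So all records contain the same messages for the first $h$ layers. Each later layer contributes two messages, with at most $4^{wp}$ possibilities for each. Therefore
\[
|\F|\ \le\ C\cdot2^{4wp\max\set{0,\,3d-h}}.
\]
Since $|\F|>C$, we have $3d>h$, and taking logarithms gives
\begin{equation}
\label{eq:count}
3d\ \ge\ h+\frac{\log(|\F|/C)}{4wp}\ \ge\ \frac14\left(D+\frac{\log(|\F|/C)}{wp}\right).
\end{equation}
As $|\F|/C\ge2^m$, this is the stated bound.

In the rooted, port-aware model, make $x$ the root and number the ports according to one fixed ordering of the node names. The initial data on each side of $e$ then depend only on that side's gadget, and those of interior path nodes depend on neither gadget. The argument applies unchanged. \qed

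\section{Proof of Theorem~\ref{thm:sparse}}
\label{app:sparse}
The derivation of~\eqref{eq:count} applies to any set $\F$ of more than $C$ gadgets that satisfy~\eqref{eq:hubs} when joined at their hubs by a path of length $D-2$. We construct a larger such set.

\paragraph{Construction.}
Let $k=32\lceil\sqrt m\,\rceil$ and $t=4\lceil m/n\rceil$, so that $4\le t\le8m/n\le k/4$. For a collection $A$ of subsets of $[k]$, let $\deg_A(i)$ be the number of its members that contain $i$. Let $\F$ consist of all collections $A$ of $n$ distinct $t$-element subsets of $[k]$ with $\deg_A(1)\le\dots\le\deg_A(k)$.

The gadget $H_A$ has pairwise nonadjacent core nodes $1,\dots,k$. For each $S\in A$ it has a \emph{set node} joined to the elements of $S$. It has $2k$ padding nodes, and core node $i$ is joined to the first $k+i$ of them. Finally, it has a hub adjacent to all its other nodes. Define $G_{A,B}$ and the graph family as before.

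\paragraph{Analysis of Graph Parameters.}
A gadget has $3k+n+1=\Theta(n)$ nodes and $\Theta(nt+k^2)=\Theta(m)$ edges. The diameter of $G_{A,B}$ is $D$, as in Appendix~\ref{app:main}.

\paragraph{Analysis of WL Colors.}
Core node $i$ of $H_A$ has degree $\delta_A(i)=k+1+i+\deg_A(i)$. These values increase strictly with $i$ and lie in $[k+2,\,2k+n+1]$. Only core nodes have degrees in this interval, since the hubs have degree $3k+n+1$ and the remaining nodes have degree at most $k+1$.

We verify~\eqref{eq:hubs}. If $A=B$, use the reflection. Conversely, suppose $\chi^{(3)}(x)=\chi^{(3)}(y)$. By (W2) and (W3), some bijection $N(x)\to N(y)$ preserves the degree of each node and the multiset of its neighbors' degrees. It maps core nodes to core nodes, so monotonicity gives $\delta_A=\delta_B$. A neighbor of either hub is thus adjacent to core node $i$ of that hub's gadget exactly when it has a neighbor of degree $\delta_A(i)$. Identifying each core with $[k]$, we obtain
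\[
\mset{N(u)\cap[k]:u\in N(x)}=\mset{N(u)\cap[k]:u\in N(y)}.
\]
Core, padding, and path nodes contribute the same sets to both sides. Removing these leaves $A=B$.

\paragraph{Lower Bound.}
Let $M=\binom kt$. We have $M\ge\binom k4\ge(k/4)^4\ge n^2$. Also $M\ge(k/t)^t$, $k/t\ge4n/\sqrt m$, and $tn\ge4m$. Hence
\[
\binom Mn\ge\left(\frac Mn\right)^{n}\ge M^{n/2}\ge\left(\frac kt\right)^{tn/2}\ge\left(\frac{16n^2}{m}\right)^{m}.
\]
Every collection of $n$ distinct $t$-element subsets is carried into $\F$ by some permutation of $[k]$, so $|\F|\ge\binom Mn/k!$. Since $\log k!=O(\sqrt m\log m)$, we have $k!\le2^m$ for large $n$. With $C\le2^m$ this gives $|\F|/C\ge(4n^2/m)^m>1$, and~\eqref{eq:count} completes the proof. \qed

\end{document}
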